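# Precision Recall Cover over Many Small Scales: A Sharp Loss Factor of 2d − 2

Claude

*Autonomous unpublished manuscript*

## Abstract

The Precision Recall Cover of Cheema and Urner tests whether balls of mass $\beta$ under one distribution receive mass at least $\rho\beta$ from another. We ask what passing this test certifies. Perfect scores at all scales down to zero force the two densities to agree within a factor $1/\rho$. Samples only reach scales above some $\beta_0>0$, and we determine the worst-case cost of this cutoff in Euclidean $\mathbb R^d$, for $d\ge2$ and $0<\rho<1$. Consider ranges of scales $[\beta_0,\beta_1]$ with $\beta_1\to0$ and $\beta_1/\beta_0\to\infty$. The weak limits of pairs with perfect precision and recall cover throughout these ranges are exactly the pairs that agree within a factor $(2d-2)/\rho$. For finite point sets in general position, we obtain a multiscale version of the red-blue theorem of Naszódi, Martínez-Sandoval and Smorodinsky. As the range of scales widens, the worst-case constant, which is exponential in $d$ for a single scale, tends to $2d-2$.

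## 1 INTRODUCTION

Generative models are often evaluated by comparing real and generated samples inside nearest neighbor balls. Among such methods, the *Precision Recall Cover (PRC)* of Cheema and Urner (2023) has the advantage of a population level definition. A point is covered if the ball around it that has mass $\beta$ under its own distribution has mass at least $\alpha$ under the other one. Cheema and Urner show that identical distributions, and regions with a sufficient density ratio, are recognized as covered. They work with $\alpha/\beta=1/3$ in their experiments and observe that the scores are stable when the scale varies at this ratio.

A user who sees a perfect score needs the converse: does the model give each region about the right mass? The difficulty is that one generated point can lie in many balls. At a single scale, this lets a small generated mass cover an exponentially larger real mass. A natural remedy is to fix $\rho=\alpha/\beta$ and require perfect scores in both directions over a whole range of scales. If that range extends to zero, the remedy works, by Lebesgue differentiation. With $n$ samples, however, it ends at $1/n$ at best.

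One might expect a sufficiently wide range to be almost as good as one extending to zero. We show that it is not. A wide range of small scales removes the exponential loss, but leaves a factor of exactly $2d-2$.

### 1.1 Related Work

Precision and recall for generative models were introduced by Sajjadi et al. (2018), with nearest neighbor versions due to Kynkäänniemi et al. (2019) and Naeem et al. (2020). Räisä et al. (2025) document failures of several such measures, including PRC. Salvy et al. (2026) study hubs, which are points that lie in many balls. Meng et al. (2026) use matchings to prevent the reuse of generated points. Our results quantify how much of this reuse survives a test at many scales.

The closest mathematical result is due to Naszódi et al. (2017). Suppose that each point of a finite red set is the center of one ball containing at least as many blue points as red ones. They prove that the ratio of red to blue points in the plane is at most 5, and that this is optimal. Their argument extends to $\mathbb R^d$, where the optimal constant is exponential in $d$. We know of no earlier improvement under a hypothesis on a bounded range of masses.

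Our proofs use the cone argument of Stone (1977), the farthest-first ordering of Gonzalez (1985), and a bound of Rankin (1955). Cutting along spheres that meet few nearest neighbor balls is an idea from Miller et al. (1997). Our division into doubling regions and long annuli is in the spirit of Benjamini and Schramm (2001). The new ingredients are the example and the sharp inequality on a long annulus.

### 1.2 Overview and Summary of Contributions

Section 2 states the characterization of perfect scores (Theorem 2). Section 3 presents its two halves: an example that misweights modes while scoring perfectly (Theorem 3), and a matching local guarantee (Theorem 4). It also gives versions of both for samples. All proofs are in the appendix.

## 2 PRECISION RECALL COVER OVER A RANGE OF SCALES

### 2.1 Setup and Definitions

Throughout, $d\ge2$ and
$$K=2d-2.$$
We write $|x|$ for the Euclidean norm and $B(x,r)$ for the closed ball. Distributions have densities, except where they arise as weak limits. The smallest ball around $x$ with $P$-mass $\beta$ is denoted by $B_P(x,\beta)$.

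**Definition 1 (PRC; Cheema and Urner, 2023).** A point $x$ is *$(\alpha,\beta)$-covered* by $Q$ if $Q(B_P(x,\beta))\ge\alpha$. The recall cover $\mathrm{RC}_{\alpha,\beta}(P,Q)$ is the $P$-mass of these points. The precision cover is $\mathrm{PC}_{\alpha,\beta}(P,Q)=\mathrm{RC}_{\alpha,\beta}(Q,P)$.

**Definition 2 (Perfect pairs).** For $0<\beta_0\le\beta_1<1$, the pair $(P,Q)$ is *$\rho$-perfect on $[\beta_0,\beta_1]$* if
$$\mathrm{PC}_{\rho\beta,\beta}(P,Q)=\mathrm{RC}_{\rho\beta,\beta}(P,Q)=1\quad\text{for all }\beta\in[\beta_0,\beta_1].$$

### 2.2 Population Level Properties

We first record what happens without a lower cutoff.

**Observation 1.** *Let $\rho\in(0,1]$ and $\beta,\beta_1\in(0,1)$.*

1. *$\mathrm{RC}_{\rho\beta,\beta}(P,Q)=1$ if and only if every point of $\mathrm{supp}(P)$ is $(\rho\beta,\beta)$-covered.*
2. *$\mathrm{RC}_{\rho\beta,\beta}(P,Q)=1$ for all $\beta\in(0,\beta_1]$ if and only if $Q\ge\rho P$.*

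Our main result gives the corresponding statement with a cutoff.

**Theorem 2.** *Let $0<\rho<1$, and let $0<a_n\le b_n<1$ satisfy $b_n\to0$ and $b_n/a_n\to\infty$. For Borel probability measures $P,Q$ on $\mathbb R^d$, the following are equivalent.*

1. *There are pairs $(P_n,Q_n)$, $\rho$-perfect on $[a_n,b_n]$, with $P_n\to P$ and $Q_n\to Q$ weakly.*
2. $\displaystyle \frac{\rho}{2d-2}\,P\;\le\; Q\;\le\;\frac{2d-2}{\rho}\,P.$

The answer does not depend on how fast $b_n/a_n$ grows. Taking weak limits discards differences that are too fine for the test to resolve, so the factor $2d-2$ concerns the masses of fixed regions.

### 2.3 Empirical PRC

For samples $\hat P$ and $\hat Q$, the $k'$-nearest neighbor ball of $x\in\hat P$ is the smallest ball around $x$ containing $k'$ points of $\hat P$, counting $x$. The score $\mathrm{RC}_{k,k'}(\hat P,\hat Q)$ is the fraction of these balls that contain at least $k$ points of $\hat Q$. Exchanging the samples gives $\mathrm{PC}_{k,k'}$.

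## 3 ANALYSIS

### 3.1 Misweighted Modes

**Theorem 3.** *Let $0<\rho<1$ and $1<\lambda<1/\rho$. Let $\xi_1,\dots,\xi_N$ be distinct points, and let $(p_i)$ and $(q_i)$ be positive probability vectors with $1/(K\lambda)<p_i/q_i<K\lambda$. Put*
$$\beta_1=\min_i\Big(\min\{p_i,q_i\}-\frac{|p_i-q_i|}{K\lambda-1}\Big)>0.$$
*For every $\beta_0\in(0,\beta_1]$ and every sufficiently small $\eta>0$, there are $P,Q$ with smooth densities such that $P(B(\xi_i,\eta))=p_i$, $Q(B(\xi_i,\eta))=q_i$, and*
$$\mathrm{PC}_{\rho\beta,\beta}(P,Q)=\mathrm{RC}_{\rho\beta,\beta}(P,Q)=1\quad\text{for all }\beta\in[\beta_0,\beta_1].$$

For example, take $\rho=1/3$ and $\lambda=5/2$. In the plane, a model can swap mode weights of 80% and 20% and be perfect on $[\beta_0,0.05]$. In dimension 100, it can swap weights of 99% and 1% and be perfect on $[\beta_0,0.008]$. Here $\beta_0$ is arbitrarily small, and the pair depends on it.

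The construction places real mass along the $2d-2$ directions $\pm e_1,\dots,\pm e_{d-1}$, at rapidly decreasing distances from a point. The tested balls then resemble half-spaces. A slight bend makes all of them contain the same generated mass along $e_d$, while no direction contains the real mass of another.

### 3.2 Local Soundness

The next theorem shows that this example is extremal. It needs only one direction of the test, and only on the region of interest.

**Theorem 4.** *For every $\epsilon>0$ there is $L=L(d,\epsilon)$ with the following property. Let $\rho\in(0,1]$ and $0<L\beta_0\le\beta_1<1$. Let $A$ be compact with $P(A)\ge\beta_1$, and suppose that every $x\in A$ is $(\rho\beta,\beta)$-covered by $Q$ for all $\beta\in[\beta_0,\beta_1]$. Then*
$$Q\Big(\bigcup_{x\in A}B_P(x,\beta_1)\Big)\ge\rho\Big(\frac1{2d-2}-\epsilon\Big)P(A).$$

The constant $L$ does not depend on the distributions, and no smoothness or doubling condition is assumed.

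The proof separates two kinds of regions. Where mass grows moderately with the radius, disjoint balls suffice and essentially nothing is lost. Most of the remaining mass lies in long annuli, where we use balls that overlap up to $2d-1$ times. A convexity argument shows that wherever this largest overlap occurs, real mass is also counted twice. This brings the constant down to $2d-2$.

### 3.3 Finite Samples

The example survives sampling, simultaneously over all neighborhood sizes from logarithmic to linear.

**Theorem 5.** *In the setting of Theorem 3 there is $C=C(\rho,\lambda)$ such that, for every $n$, the pair $(P,Q)$ can be chosen with the following additional property. For $\delta\in(0,1)$, with probability at least $1-\delta$ over independent samples of size $n$ from each distribution,*
$$\mathrm{PC}_{k,k'}(\hat P,\hat Q)=\mathrm{RC}_{k,k'}(\hat P,\hat Q)=1$$
*for all integers with $C\ln(2n/\delta)\le k'\le\beta_1n$ and $k\le\rho k'$.*

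The guarantee has a deterministic counterpart. Call a finite set *generic* if none of its points is equidistant from two others. Samples from a density are almost surely generic.

**Theorem 6.** *For every $\epsilon>0$ there is $L=L(d,\epsilon)$ with the following property. Let $X,Y\subset\mathbb R^d$ be finite with $X$ generic, let $A\subseteq X$ and $\rho\in(0,1]$, and let $k_0,k_1$ be positive integers with $Lk_0\le k_1\le\#A$. Suppose that, for all $x\in A$ and $k_0\le k'\le k_1$, the $k'$-nearest neighbor ball of $x$ in $X$ contains at least $\rho k'$ points of $Y$. Then the union of these balls contains at least $\rho(1/K-\epsilon)\#A$ points of $Y$.*

*Conversely, for every $\gamma<K$ there is $k_0$ such that, for every $k_1\ge k_0$, some $X,Y$ satisfy this covering condition with $\rho=1$ and $A=X$, while $\#X\ge\gamma\,\#Y$.*

In particular, as the range widens, the planar constant 5 of Naszódi et al. falls to 2 and no further.

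## 4 CONCLUDING REMARKS

We have determined what perfect PRC scores on wide ranges of small scales certify in the worst case. Testing many scales reduces the loss from exponential to linear in the dimension, and further widening cannot remove it.

The result has limitations. The width $L(d,\epsilon)$ comes from a compactness argument and is not explicit. The example uses distances of very different orders of magnitude, so it limits distribution-free guarantees and need not describe typical image embeddings. It also keeps the tested scales below the masses of the misweighted modes. Finding the optimal factor at a given finite width remains open.

## A Proofs of Results

### A.1 Preliminaries

Below, $\mu$ and $\nu$ are finite Borel measures, and $\mu$ has a density. We write $\|\mu\|$ for total mass and $\hat z=z/|z|$. Let $r_t(x)$ be the least radius with $\mu(B(x,r_t(x)))=t$. It exists for $0<t<\|\mu\|$, and also for $t=\|\mu\|$ if the support is compact. The function $r_t$ is positive and 1-Lipschitz.

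**Definition 3 (Domination).** Let $\mu$ have compact support and let $a,b>0$. We say that $\nu$ *$(a,b)$-dominates* $\mu$ if
$$\nu(B(x,r))\ge\min\{\mu(B(x,r)),b\}-a\quad\text{for all }x\in\mathrm{supp}(\mu),\ r>0.$$

Domination is preserved when $\mu$ is restricted to a subset. Since $\mu$ vanishes on spheres, it suffices to check it for a dense set of centers in the support.

**Lemma 7.** *Let $F$ be a set of unit vectors in $\mathbb R^d$ with pairwise nonpositive inner products.*

1. *(Rankin, 1955) $\#F\le2d$, with equality only for an orthonormal basis and its negatives.*
2. *Let $w$ be a unit vector. If at least $2d-1$ members $f$ satisfy $\langle f,w\rangle\ge0$, then these members are exactly $w$, an orthonormal basis of $w^\perp$, and the negatives of that basis.*

*Proof.* Fix $f\in F$. Projecting the other members onto $f^\perp$ keeps their inner products nonpositive and sends only $-f$ to zero. Induction gives the bound. Equality forces $F=-F$, so that members which are not antipodal are orthogonal. For the second claim, add $-w$ to the members in question and apply the first. □

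**Lemma 8.** *For $\theta\in(0,1]$ there is $C(d,\theta)\ge1$ such that, for every ball $B(o,R)$,*
$$\mu\{x:\ r_t(x)\ge\theta R,\ B(x,r_t(x))\cap B(o,R)\neq\emptyset\}\le C(d,\theta)\,t.$$

*Proof.* Take $o=0$ and call the set $S$. Split $B(0,2R)$ into boundedly many pieces of diameter at most $\theta R$. A piece containing some $x\in S$ lies in $B(x,r_t(x))$, so it has mass at most $t$.

Split the rest of the space into boundedly many cones, within each of which $|\hat x-\hat y|\le1/2$. If $x\in S$ and $y$ are in the same cone and $2R<|y|\le|x|$, then
$$|x-y|\le|x|-|y|+|y|/2\le|x|-R\le r_t(x).$$
Letting $|x|$ approach its supremum shows that $S$ has mass at most $t$ in each cone. □

**Lemma 9.** *Let $O$ consist of $n\ge1$ points and let $\Delta(x)=\mathrm{dist}(x,O)$. There are at most $2n$ disjoint annuli $\{u<|x-o|<v\}$, with $0\le u<v\le\infty$, and at most $n$ balls, such that:*

1. *On an annulus with center $o$, we have $\Delta(x)\ge|x-o|/2$.*
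2. *Every $x\notin O$ outside the annuli lies in one of the balls whose radius is at most $2640\,\Delta(x)$.*

*Proof.* For each nonempty $S\subseteq O$, fix $o_S\in S$ and put
$$A_S=\{x:\ 4\,\mathrm{diam}\,S<|x-o_S|<\mathrm{dist}(S,O\setminus S)/4\},$$
where the distance to the empty set is infinite. If $A_S\ne\emptyset$, then $\mathrm{dist}(S,O\setminus S)>16\,\mathrm{diam}\,S$. Two such sets are nested or disjoint, so there are fewer than $2n$ of them.

Let $x\in A_S$ and $R=|x-o_S|$. Points of $S$ are at distance strictly between $3R/4$ and $5R/4$ from $x$, and all other points of $O$ are farther than $3R$. This proves the first claim. It also gives $S=\{o\in O:|x-o|<2\Delta(x)\}$, so the annuli are disjoint.

Order $O$ so that each $o_i$ is farthest from its predecessors, at distance $s_i$, with $s_1=\infty$. Use the balls $B(o_i,240s_i)$ for $i\ge2$. For every $s>0$, each point of $O$ is at distance less than $s$ from some $o_i$ with $s_i\ge s$.

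Let $x\notin O$ lie outside the annuli, let $\Delta=\Delta(x)$, and let $o\in O$ be nearest to $x$. Some $o'\in O$ satisfies $\Delta/10<|o-o'|\le10\Delta$, since otherwise $x\in A_S$ for $S=O\cap B(o,\Delta/10)$. Taking $s=\Delta/20$ gives distinct representatives of $o$ and $o'$. The later one, $o_i$, satisfies $\Delta/20\le s_i\le11\Delta$ and $|x-o_i|\le12\Delta\le240s_i$. □

### A.2 Proofs

*Proof of Observation 1.* The function $x\mapsto Q(B_P(x,\beta))$ is continuous, which gives the first claim. For $x\in\mathrm{supp}(P)$, the balls $B_P(x,\beta)$ shrink to $x$ as $\beta\to0$. By Lebesgue differentiation, $Q(B_P(x,\beta))/\beta$ tends to the ratio of the densities for $P$-almost every $x$. This gives one direction of the second claim, and the other is immediate. □

#### A.2.1 Proof of Theorem 3

**The configuration.** Let $V=\{\pm e_1,\dots,\pm e_{d-1}\}$, so that $\#V=K$. For $1\le j\le J$ and $v\in V$, define red and blue points
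$$x_{j,v}=R_jv+R_j^2e_d,\qquad y_j=R_je_d+R_j^2e_1.$$
We choose $1/2=R_1>R_2>\dots>R_J>0$ so that the following hold for all $i$ and $v$.

* **(a)** Seen from $x_{i,v}$, every red point other than the $x_{j,v}$ with $j\ge i$ is strictly farther than the origin. Seen from $y_i$, the same is true of every $y_j$ with $j<i$.
* **(b)** For $j\ge i+2$, we have $|x_{i,v}-y_{j-1}|<|x_{i,v}-x_{j,v}|$ and $|y_i-x_{j-1,e_1}|<|y_i-y_j|$.

To see that this is possible, put $\Gamma(z,z')=|z|^2-|z-z'|^2=2\langle z,z'\rangle-|z'|^2$. For $v'\ne v$,
$$\Gamma(x_{i,v},x_{j,v'})\le(2R_i^2-1)R_j^2<0.$$
Also $\Gamma(z,z')<0$ whenever $|z'|>2|z|$. Hence (a) holds if the $R_j$ decrease fast enough.

For fixed $R_i$ and $R_j\to0$, both $\Gamma(x_{i,v},y_j)$ and $\Gamma(y_i,x_{j,e_1})$ equal $2R_i^2R_j+O(R_j^2)$. We choose $R_j$ small enough to make them positive for all $i<j$. Meanwhile $\Gamma(x_{i,v},x_{j,v})$ and $\Gamma(y_i,y_j)$ tend to zero. For $i\le j-2$, we can therefore also make these smaller than the positive values already fixed at step $j-1$. This is (b).

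**One mode.** Let $p\ge q$ be the two weights of a mode, and put
$$s=\frac{p-q}{K\lambda-1},\qquad h=q-s\ge\beta_1,\qquad m=s/J.$$
Replace the origin and all the points by disjoint smooth bumps. Make them so narrow that (a) and (b) hold for arbitrary points of the bumps. Call the bump at the origin the *core*, and make its diameter smaller than its distance to the other bumps.

Let $\mu$ give mass $\lambda m$ to each red bump, and let $\nu$ give mass $m$ to each blue bump. Give both measures the same core, of mass $h$. Then $\|\mu\|=p$ and $\|\nu\|=q$. We claim that
$$\nu(B)\ge\lambda^{-1}\min\{\mu(B),h\}-2\lambda m\tag{1}$$
for all balls $B$ centered in $\mathrm{supp}(\mu)$, and likewise with $\mu$ and $\nu$ exchanged.

This is clear if $B$ contains the core. Otherwise, let $h'$ be the core mass in $B$.

* If the center is in the core, then $B$ meets no other bump, so $\mu(B)=\nu(B)$.
* If the center is red and $B$ meets $k$ red bumps, then by (a) and (b) it contains at least $k-2$ blue bumps. Thus $\mu(B)\le\lambda mk+h'$ and $\nu(B)\ge m(k-2)+h'$.
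* If the center is blue and $B$ meets $k$ blue bumps, then in the same way $\nu(B)\le mk+h'$ and $\mu(B)\ge\lambda m(k-2)+h'$.

Each case gives the claim.

**All modes.** Put a scaled copy of this construction in each $B(\xi_i,\eta)$, assigning $\mu$ to the distribution with the larger weight. For small $\eta$, a ball centered in one copy that meets another contains the first copy entirely. Given any $a>0$, taking $J$ large in (1) therefore yields
$$Q(B)\ge\lambda^{-1}\min\{P(B),\beta_1\}-a\tag{2}$$
for all balls centered in $\mathrm{supp}(P)$, and likewise with $P$ and $Q$ exchanged. The choice $a\le(\lambda^{-1}-\rho)\beta_0$ proves the theorem. □

#### A.2.2 Proof of Theorem 4

We first treat mass that is spread over many orders of magnitude around one point.

**Lemma 10.** *For every $\epsilon>0$ there is $\delta>0$ with the following property. Let $\mu$ be a probability measure carried by a bounded shell $W=\{u<|z|\le v\}$, with $\mu\{s<|z|\le2s\}\le\delta$ for all $s>0$. If $\nu$ $(\delta,1)$-dominates $\mu$, then $\nu(W)\ge1/K-\epsilon$.*

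*Proof.* Suppose that $(\mu_n,\nu_n,W_n)$ are counterexamples with $\delta_n\to0$.

**Step 1: Levels.** Define the *level* of $z$ as $\ell_n(z)=\mu_n(B(0,|z|))$. Under $\mu_n$, it is uniform on $[0,1]$. The hypothesis gives
$$\ell_n(z)-\ell_n(z')\ge\gamma>0\quad\Longrightarrow\quad|z|\ge2^{\gamma/\delta_n-1}|z'|.\tag{3}$$
Push $\mu_n$ and $\nu_n|_{W_n}$ forward to $[0,1]\times S^{d-1}$ by $\Phi_n(z)=(\ell_n(z),\hat z)$. Along a subsequence, they converge weakly to measures $M$ and $M'$, with $\|M'\|\le1/K-\epsilon$.

**Step 2: Reduction to product limits.** Let $\psi$ range over a countable dense set of continuous functions on the sphere, including $\psi=1$. The functions $s\mapsto\int_{[0,s]\times S^{d-1}}\psi\,dM$ and their analogues for $M'$ have bounded variation, so they are differentiable almost everywhere. For $M'$ and $\psi=1$, the derivative has integral at most $\|M'\|$. Fix $s\in(0,1)$ at which all the derivatives exist and this last one is at most $1/K-\epsilon$.

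Restrict $M$ and $M'$ to levels in $(s,s+h]$, divide by $h$, and stretch this interval onto $(0,1]$. By differentiability, the resulting measures converge weakly, as $h\to0$, to
$$\mathrm{Leb}\times\sigma\quad\text{and}\quad\mathrm{Leb}\times\tau,\qquad\|\sigma\|=1,\quad\|\tau\|\le1/K-\epsilon.\tag{4}$$

Take $h_j\to0$ such that $M'$ gives no mass to the levels $s+h_j$. Replace $W_n$ by the shell $\{s<\ell_n\le s+h_j\}$, restrict $\mu_n$ to it, and divide both measures by $h_j$. The hypotheses now hold with $\delta_n/h_j$, and the new levels are the stretched old ones. Choosing $n=n_j$ large enough, we may assume that $M$ and $M'$ are the products in (4). We will show that $K\|\tau\|\ge1$, a contradiction.

**Step 3: Choice of balls.** Let $F\subseteq\mathrm{supp}(\sigma)$ be a maximal set with pairwise nonpositive inner products. It is finite by Lemma 7. By maximality, every vector in $\mathrm{supp}(\sigma)$ has positive inner product with some member of $F$.

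For $f\in F$, every open box $(1-2\gamma,1-\gamma)\times\{w:|w-f|<\gamma\}$ with small $\gamma>0$ has positive $M$-mass. We can thus choose points $x_f\in\mathrm{supp}(\mu_n)$, depending on $n$, with
$$\hat x_f\to f,\qquad\ell_n(x_f)\to1,\qquad\ell_n(x_f)<1-\delta_n.$$
Choose $u'_n$ with $\mu_n(B(0,u_n'))=\delta_n$, and put $B_f=B(x_f,|x_f|-u_n')$. Its points have norms in $[u'_n,2|x_f|]$, and $\mu_n(B(0,2|x_f|))<1$. Hence $B_f\subseteq W_n$. Domination gives
$$\mu_n(B_f)\le\nu_n(B_f)+\delta_n.\tag{5}$$

Expanding $|z-x_f|^2$ shows that
$$z\in B_f\ \Longrightarrow\ \langle z,x_f\rangle>0,\tag{6}$$
and that $z\in B_f$ whenever $\langle\hat z,\hat x_f\rangle\ge|z|/(2|x_f|)+u'_n/|z|$. For $\gamma\in(0,1/4)$, define the open set
$$U_f=\{(s,w):\ \gamma<s<1-\gamma,\ \langle w,f\rangle>\gamma\}.$$
By (3), for fixed $\gamma$ and large $n$,
$$\Phi_n(z)\in U_f\ \Longrightarrow\ z\in B_f.\tag{7}$$

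**Step 4: Points of large overlap.** Call $f\in F$ a *pole* if $F$ contains a set $E_f$ consisting of an orthonormal basis of $f^\perp$ and its negatives. For a pole, define the compact convex sets
$$Z_f=\bigcap_{g\in E_f}B_g,\qquad\Lambda_f=Z_f\cap B_f.$$
By (6), the directions of points of $Z_f$ approach $\{f,-f\}$ uniformly, and those of $\Lambda_f$ approach $f$.

Let $N_n(z)$ count the balls $B_f$, $f\in F$, that contain $z$. For large $n$,
$$N_n\le K+\sum_{f\text{ pole}}\mathbb 1_{\Lambda_f}.\tag{8}$$
Indeed, suppose that a fixed family of at least $K+1$ balls has a common point for infinitely many $n$. Apply (6) and Lemma 7 to a limit $w$ of the directions of these points. It follows that $w$ is a pole and that the family is indexed by $\{w\}\cup E_w$.

The set $\ell_n(\Lambda_f)$ is an interval. Along a subsequence, it is either always empty or converges to an interval $I_f$. Let $\pi_f$ be the length of $I_f$, with $I_f=\emptyset$ and $\pi_f=0$ in the empty case. Weak convergence gives
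$$\limsup_n\nu_n(\Lambda_f)\le\pi_f\,\tau\{f\}.\tag{9}$$

Now define the open set
$$U'_f=\{(s,w):\ [s-\gamma,s+\gamma]\subseteq\mathrm{int}\,I_f,\ \langle w,f\rangle>3/4\}\subseteq U_f.$$
These sets are disjoint for different poles, since $|f+g|\le\sqrt2$ for distinct $f,g\in F$. We claim that, for large $n$,
$$\Phi_n(z)\in U_f'\ \Longrightarrow\ z\in B_g\text{ for some }g\in E_f.\tag{10}$$

Let $z^-,z^+\in\Lambda_f$ have the least and the greatest level. By (3), the ratios $|z^-|/|z|$ and $|z|/|z^+|$ tend to zero uniformly. Therefore $\langle z^-,f\rangle<\langle z,f\rangle<\langle z^+,f\rangle$. By convexity, some $y\in\Lambda_f$ has $\langle y,f\rangle=\langle z,f\rangle$. Since $\hat y$ is close to $f$, we have $|y|\le2|z|$.

The vector $\zeta=z-y$ lies in $f^\perp$, so some $g\in E_f$ has $\langle\zeta,g\rangle\ge|\zeta|/\sqrt d$. For large $n$, this gives $\langle\zeta,\hat x_g\rangle\ge|\zeta|/(2\sqrt d)$, and hence
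$$|z-x_g|^2-|y-x_g|^2=\langle\zeta,z+y\rangle-2\langle\zeta,x_g\rangle\le|\zeta|\big(3|z|-|x_g|/\sqrt d\big)\le0.$$
The last inequality uses (3). As $y\in B_g$, this proves (10).

**Step 5: Counting.** In each estimate below, we first let $n\to\infty$, using weak convergence on open sets, and then let $\gamma\to0$.

*Case 1: every pole with $\pi_f>0$ has $\tau\{f\}\le\sigma\{f\}$.* By (7), $N_n\ge1$ on the preimage of $\bigcup_fU_f$, whose $M$-mass tends to 1. By (7) and (10), $N_n\ge2$ on the preimage of each $U_f'$, and $M(U'_f)\ge(\pi_f-2\gamma)\sigma\{f\}$. Summing (5) over $F$ and using (8) and (9), we get
$$1+\sum_{f\text{ pole}}\pi_f\sigma\{f\}\le K\|\tau\|+\sum_{f\text{ pole}}\pi_f\tau\{f\}.$$
Hence $K\|\tau\|\ge1$.

*Case 2: some pole $f$ has $\pi_f>0$ and $\tau\{f\}>\sigma\{f\}$.* Discard $B_f$, and let $N'_n$ count the remaining balls. They are indexed by $E_f$ and possibly $-f$, because no other unit vector has nonpositive inner product with all of $E_f\cup\{f\}$.

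Every $w\in\mathrm{supp}(\sigma)\setminus\{f\}$ has positive inner product with a member of $F\setminus\{f\}$. For $w\ne-f$ there is such a member in $E_f$, and for $w=-f$ this follows from maximality. Thus (7) and (10) give
$$\liminf_n\int N_n'\,d\mu_n\ge1-(1-\pi_f)\sigma\{f\}.$$

The set $Z_f$ is connected, avoids the origin, and contains the nonempty set $\Lambda_f$. Its directions are all close to $\{f,-f\}$, so they are all close to $f$. By (6), it is disjoint from $B_{-f}$ if that ball is present. Hence $N_n'\le K$ everywhere.

Next, suppose that $\Phi_n(z)\in U_f$, $\langle\hat z,f\rangle>1/2$ and $\mathrm{dist}(\ell_n(z),I_f)>\gamma$. For large $n$, the point $z$ lies in $B_f$ but not in $\Lambda_f$, so it is missed by a ball indexed by $E_f$. It is also missed by $B_{-f}$. Therefore $N'_n(z)\le K-1$. These conditions describe an open set of $M'$-mass at least $(1-\pi_f-4\gamma)\tau\{f\}$, so
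$$\limsup_n\int N'_n\,d\nu_n\le K\|\tau\|-(1-\pi_f)\tau\{f\}.$$
Summing (5) over $F\setminus\{f\}$ and using $\tau\{f\}>\sigma\{f\}$ again gives $K\|\tau\|\ge1$. □

We now remove the assumption on the shape of $\mu$.

**Lemma 11.** *For every $\epsilon>0$ there is $L\ge1$ such that, whenever $\nu$ $(a,b)$-dominates $\mu$ and $La\le b\le\|\mu\|$, we have $\|\nu\|\ge(1/K-\epsilon)\|\mu\|$.*

*Proof.* Let $\varphi(L)$ be the infimum of $\|\nu\|/\|\mu\|$ over all such $\mu,\nu,a,b$. This function is nondecreasing and takes values in $[0,1]$. Let $\varphi^*$ be its limit as $L\to\infty$. We must show that $\varphi^*\ge1/K$.

Fix $0<\epsilon<1/(2K)$ and take $\delta$ from Lemma 10. With the constants of Lemma 8, put
$$C_0=C(d,1/52800),\qquad C_1=C(d,1/80),\qquad T=(C_0+2C_1/\delta)/\epsilon.$$
Consider any admissible $\mu,\nu,a,b$ with $L\ge T$. Set $t=b/T$ and
$$G=\{x\in\mathrm{supp}(\mu):\ r_b(x)\le10\,r_t(x)\}.$$

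**Case A: $\mu(G)\ge(1-\epsilon)\|\mu\|$.** Choose points $o_1,o_2,\dots$ successively. Each minimizes $r_b$ among those $x\in\mathrm{supp}(\mu)$ that satisfy $|x-o_j|\ge r_b(x)+r_b(o_j)$ for all earlier $j$. Their balls of mass $b$ have disjoint interiors, so the process ends with a set $O$ of $n\le\|\mu\|/b$ points.

Considering the first $o_j$ that excludes a given $x\in\mathrm{supp}(\mu)$ shows that $\Delta(x)=\mathrm{dist}(x,O)\le2r_b(x)$. Hence $r_t\ge\Delta/20$ on $G$.

Apply Lemma 9 to $O$. By Lemma 8, the part of $G$ outside the annuli has mass at most $nC_0t$. In an annulus with center $o$, points of $G$ satisfy $r_t(x)\ge|x-o|/40$. Those with $s<|x-o|\le2s$ therefore have mass at most $C_1t$.

Put $w=C_1t/\delta\le b$. Cut each annulus into bounded concentric shells $W$ with $\mu(G\cap W)=w$, leaving a remainder of $G$-mass at most $w$. Since $a\le t\le\delta w$, Lemma 10 applies to $\mu|_{G\cap W}/w$ and $\nu/w$. It gives $\nu(W)\ge(1/K-\epsilon)w$.

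The shells are disjoint, and they miss at most $nC_0t+2nw\le\epsilon\|\mu\|$ of the mass of $G$. Thus
$$\|\nu\|/\|\mu\|\ge(1/K-\epsilon)(1-2\epsilon).\tag{11}$$

**Case B: $\mu(G)<(1-\epsilon)\|\mu\|$.** Apply the $5r$-covering lemma to the balls $B(x,2r_t(x))$ with $x\in\mathrm{supp}(\mu)\setminus G$. It gives disjoint balls $B(x_i,2s_i)$, where $s_i=r_t(x_i)$, such that the balls $B(x_i,10s_i)$ cover this set. The former have mass at least $t$, and the latter have mass less than $Tt$. Their number $m$ therefore satisfies
$$\epsilon\|\mu\|/T\le mt\le\|\mu\|.$$

Fix an integer $q\ge1$. By pigeonhole, there is $R_i\in[s_i,2s_i)$ with
$$\mu\{R_i<|x-x_i|\le R_i+s_i/q\}\le Tt/q.$$
The balls $B_i=B(x_i,R_i)$ are disjoint and satisfy $\nu(B_i)\ge\mu(B_i)-a$. Together they carry a fraction $\theta\ge\epsilon/T$ of $\mu$.

Put $C_2=C(d,1/(2q))$ and $t'=t/(qC_2)$. Suppose that $x\notin B_i$ and that $B(x,r_{t'}(x))$ meets $B_i$. Then either $x$ lies in the thin shell above, or $r_{t'}(x)\ge R_i/(2q)$. By Lemma 8, these points have mass at most $(T+1)t/q$ for each $i$.

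Let $\mu'$ be the restriction of $\mu$ to those $x$ for which $B(x,r_{t'}(x))$ misses every $B_i$. Let $\nu'$ be the restriction of $\nu$ to the complement of $\bigcup_iB_i$. Then
$$\|\mu'\|\ge\big(1-\theta-(T+1)/q\big)\|\mu\|.$$
Applying the original domination at radius $\min\{r,r_{t'}(x)\}$ shows that $\nu'$ $(a,t')$-dominates $\mu'$. With $L'=L/(TqC_2)$, we obtain $\|\nu'\|\ge\varphi(L')(\|\mu'\|-t')$, which is trivial if $\|\mu'\|<t'$.

Now add the masses $\nu(B_i)$. Using $ma\le T\|\mu\|/L$ and $t'\le\|\mu\|/q$, we get
$$\frac{\|\nu\|}{\|\mu\|}\ge\varphi(L')+\frac\epsilon T\big(1-\varphi(L')\big)-\frac{T+2}q-\frac TL.\tag{12}$$

**Conclusion.** The value $\varphi(L)$ is at least the smaller of the right sides of (11) and (12). Letting $L\to\infty$ and then $q\to\infty$ gives
$$\varphi^*\ge\min\Big\{(1/K-\epsilon)(1-2\epsilon),\ \varphi^*+\frac\epsilon T(1-\varphi^*)\Big\}.$$
If $\varphi^*=1$, we are done. Otherwise the second entry exceeds $\varphi^*$, so $\varphi^*$ is at least the first. Let $\epsilon\to0$. □

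*Proof of Theorem 4.* Let $U=\bigcup_{x\in A}B_P(x,\beta_1)$, which is compact. Put $\mu=P|_A$ and $\nu=\rho^{-1}Q|_U$. For $x\in A$ and $r>0$, let $\beta=\min\{P(B(x,r)),\beta_1\}$.

If $\beta\ge\beta_0$, then $B_P(x,\beta)\subseteq B(x,r)\cap U$, so $\nu(B(x,r))\ge\beta$. If $\beta<\beta_0$, the inequality in Definition 3 is trivial with $a=\beta_0$. Thus $\nu$ $(\beta_0,\beta_1)$-dominates $\mu$, and Lemma 11 applies. □

#### A.2.3 Proof of Theorem 2

Assume the first condition. Let $H$ be compact with $P(H)>0$, and let $H^\eta$ be its closed $\eta$-neighborhood. Let $A_n$ be the compact set of points $x\in H^\eta\cap\mathrm{supp}(P_n)$ for which $B_{P_n}(x,b_n)$ has radius at most $\eta$. By Lemma 8, $P_n(H^\eta\setminus A_n)=O(b_n)$, so $\liminf_nP_n(A_n)\ge P(H)$.

By Observation 1, Theorem 4 applies to $A_n$ for large $n$. It gives
$$Q(H^{2\eta})\ge\limsup_nQ_n(H^{2\eta})\ge\rho(1/K-\epsilon)P(H).$$
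Let $\eta,\epsilon\to0$. Inner regularity gives $Q\ge(\rho/K)P$, and symmetry gives the other inequality.

Now assume the second condition. For small $\theta>0$, replace $P$ and $Q$ by $(1-\theta)P+\theta Q$ and $(1-\theta)Q+\theta P$. Then round both to the same fine finite grid. This approximates $(P,Q)$ weakly by finitely supported pairs whose weight ratios lie strictly between $\rho/K$ and $K/\rho$.

Theorem 3 applies to each such pair with $\lambda$ close to $1/\rho$. Once $b_n\le\beta_1$, it gives arbitrarily close pairs that are $\rho$-perfect on $[a_n,b_n]$. A diagonal choice, with $P_n=Q_n$ for the initial indices, completes the proof. □

#### A.2.4 Proof of Theorem 5

Choose $\theta\in(0,1)$ with $(1-\theta)^3\ge\lambda\rho$. Take $P,Q$ satisfying (2) in both directions, with $a\le\theta(1-\theta)/(\lambda n)$ in addition to the earlier requirement.

Fix $k'$ with $4/\theta\le k'\le\beta_1n$, condition on one sample point $x\in\hat P$, and let $B=B_P(x,(1-\theta)k'/n)$. By (2),
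$$Q(B)\ge(1-\theta)^2k'/(\lambda n).$$
By Chernoff's bounds, there is $c=c(\rho,\lambda)>0$ such that both of the following hold with probability at least $1-2e^{-ck'}$.

* The ball $B$ contains at most $(1-\theta/2)k'\le k'-2$ other points of $\hat P$. It is then contained in the $k'$-nearest neighbor ball of $x$.
* The ball $B$ contains at least $(1-\theta)^3k'/\lambda\ge\rho k'$ points of $\hat Q$.

The same holds with the samples exchanged. A union bound over $2n$ centers and at most $n$ values of $k'$ proves the theorem for large enough $C$. □

#### A.2.5 Proof of Theorem 6

Replace all points by sufficiently narrow bumps. Let $\mu$ give mass 1 to the bump of each point of $A$. Let $\nu$ give mass $1/\rho$ to the bump of each point of $Y$ in the stated union.

Consider a ball centered in the bump of $x\in A$ that meets $j$ bumps of $X$. Its $\mu$-mass is at most $j$. If $j>k_0$, genericity ensures that it contains the bumps of all points of $Y$ in the $\min\{j-1,k_1\}$-nearest neighbor ball of $x$. Its $\nu$-mass is then at least $\min\{j-1,k_1\}$. Thus $\nu$ $(k_0,k_1)$-dominates $\mu$, and Lemma 11 gives the first claim.

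For the converse, choose an integer $s\ge1$ with $Ks/(s+1)>\gamma$, and put $k_0=2s(s+1)$. In the configuration of Section A.2.1, place $s$ points of $X$ generically in each red bump. Place $s+1$ points of $Y$ in each blue bump and $k_1$ points of $Y$ in the core.

Consider a $k'$-nearest neighbor ball with $k_0\le k'\le k_1$. If it contains the core, it contains at least $k'$ points of $Y$. Otherwise it meets $j\ge k'/s\ge2(s+1)$ red bumps. By (a) and (b), it then contains at least $(s+1)(j-2)\ge sj\ge k'$ points of $Y$. Finally, as $J\to\infty$,
$$\frac{\#X}{\#Y}=\frac{KsJ}{(s+1)J+k_1}\longrightarrow\frac{Ks}{s+1}>\gamma.\qquad\square$$
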